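# Two-Sample Testing of Sparse Means under Unknown Dependence Is Equivalent to Score Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two samples in $\mathbb R^p$ share an unknown noise density, possibly dependent and non-Gaussian, and their means differ in $k$ randomly located coordinates. We characterize, with the exact constant, how large the largest difference must be for detection. The threshold is $\{2\log p/(nJ)\}^{1/2}$, where $n$ is the effective sample size and $J$ is the Fisher information of a coordinate minus the squared error with which its score can be estimated. A maximum-type test built on any score estimator has guaranteed finite-sample level and attains the corresponding threshold. Conversely, every test can be converted into a score estimator of the corresponding accuracy. Each direction costs an arbitrarily small fraction of the sample size and of $J$. The results hold for any class of smooth positive densities with bounded variances and bounded moments of the first two logarithmic derivatives. They require comparable sample sizes, $\log p=o(n^{1/4})$ and $k=o(\min\{\sqrt p,\sqrt n/\log p\})$. As applications, we find the degree at which adaptation to a nonparametric Markov random field breaks down, and the exact threshold in a mixture model whose score cannot be estimated consistently.

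**Keywords:** Adaptive testing, complete class, detection boundary, Fisher information, high dimensional test, precision matrix, score matching.

## 1 Introduction

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent samples from two distributions on $\mathbb R^p$ that differ by a translation $\delta$. The problem is to test

$$H_0:\delta=0\quad\text{versus}\quad H_1:\delta\ne0. \tag{1}$$

Write $N=n_1+n_2$ and $n=n_1n_2/N$. For large $p$, the quadratic statistics of Bai and Saranadasa (1996) and Chen and Qin (2010) are designed for differences spread over many coordinates. Maximum-type statistics are designed for sparse differences.

Cai, Liu and Xia (2014) showed that dependence can help in the sparse case. They multiply the data by the precision matrix $\Omega=(\omega_{ij})$ and take the largest squared $t$-statistic. A randomly located difference is then detected once $n\delta_i^2\omega_{ii}$ exceeds $2\log p$ by a constant factor. Their lower bound identifies the order $\sqrt{\log p/n}$ but not the constant, and their data-driven test relies on structural assumptions on $\Omega$ or its inverse.

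Related linear transformations are studied by Hall and Jin (2010), Chen, Li and Zhong (2019), and Ghosh, Dobriban and Sarkar (2026). The tests of Xue and Yao (2020) and Fan, Lou and Yu (2022) need fewer distributional assumptions but use marginal statistics.

These results leave open how much of the dependence can be used when the noise distribution is unknown. A nonlinear transformation may do much better than $\Omega$, but it may also be impossible to estimate. A test might even exploit dependence without estimating any transformation.

This paper answers the question for an arbitrary class of noise densities, under Conditions (C1)–(C4) of Section 3. Let $f$ be the noise density, $\psi_i=-\partial_i\log f$ its $i$th score, and $I_i=\mathsf E\psi_i^2$. Assign to a function $g$ the value

$$V_i(g)=I_i-\|g-\psi_i\|^2_{L^2(f)}. \tag{2}$$

Up to factors $1\pm\varepsilon$ in $N$ and $J$, the main result is as follows.

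> Randomly located differences with $n\delta_i^2J\ge2\log p$ can be detected consistently if and only if $N$ noise observations suffice to construct, with probability tending to one, a function $\hat g_i$ with $V_i(\hat g_i)\ge J$ at a random coordinate $i$.

The main work is in the "only if" part. It applies to every test, and the conversion of the test into an estimator does not depend on $f$. Consequently the scheme of transforming, standardizing and maximizing gives an asymptotically complete class, provided that the transformation may be nonlinear and learned. Oracle power is attainable exactly when the score can be estimated consistently. When it cannot, the loss of information equals the estimation error.

The closest precedent is in fixed-dimensional adaptive estimation (Stein, 1956; Stone, 1975; Bickel, 1982). There, Klaassen (1987) proved that efficient estimation requires consistent estimation of the influence function. Our converse also covers inefficient procedures and models that change with $N$, and it accounts for the search over $p$ coordinates.

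Maximizing (2) is the score matching of Hyvärinen (2005). Feng et al. (2024) use score matching to construct efficient regression estimators. Zschetzsche et al. (2026) and Schneorson and Wiesel (2026) use learned nonlinear transformations for signal detection. I am not aware of an earlier matching converse over all tests and arbitrary classes of densities.

Several ideas in the proofs come from elsewhere. Turning a distinguisher into a predictor goes back to Yao (1982); see also Kothari and Livni (2018). Koning and van Meer (2025) use the Doob martingale of a test, and Vovk (2021) turns bets into predictions. Lemma 3 uses the stability of subsample averages, as in Soloff, Barber and Willett (2024). Cross-fitting appears in Schick (1986).

Section 2 constructs the test and Section 3 states the equivalence. Section 4 treats two non-Gaussian models. Section 5 discusses limitations, and Section 6 contains the proofs.

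## 2 Methodology

For a vector, $|\cdot|$ is the Euclidean norm, and $e_i$ is the $i$th basis vector. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(f)$, while $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure. Put $[x]_R=\max(-R,\min(x,R))$, $L=\log p$, $\lambda=n_1/N$ and $\sigma=\sqrt{\lambda(1-\lambda)}$, so that $n=N\sigma^2$. The model is

$$X_l=U_l+(1-\lambda)\delta,\qquad Y_l=U_l'-\lambda\delta,$$

where all $U_l,U_l'$ are independent with density $f$. The density need not be centered, so the unknown common location is part of $f$.

### 2.1 Oracle Procedures

A small shift $\delta_ie_i$ changes the mean of $g(U)$ by about $\delta_i\langle g,\psi_i\rangle$. The squared $t$-statistic of the transformed data therefore has noncentrality about

$$n\delta_i^2\,\frac{\langle g,\psi_i\rangle^2}{\operatorname{Var}g(U)}=n\delta_i^2\max_{a,b}V_i(ag+b).$$

Here we used $V_i(g)=2\langle g,\psi_i\rangle-\|g\|^2$.

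For the linear function $g(x)=\{\Omega(x-\mathsf EU)\}_i$, integration by parts gives $V_i(g)=\omega_{ii}$. This is the quantity in the test of Cai, Liu and Xia. By (2), $I_i\ge\omega_{ii}$, with equality only when $\psi_i$ is affine. An oracle who knows $f$ would use $\psi_i$.

### 2.2 Data-Driven Procedure

A *learner* is a measurable, possibly randomized rule that maps a sample from $f$ to functions $\hat g_1,\dots,\hat g_p$ on $\mathbb R^p$. Fix $\varepsilon\in(0,1)$ and a learner that uses at most $(1-\varepsilon)N$ observations.

Let $\nu$ be the law of a variable equal to $(1-\lambda)/\sigma$ with probability $\lambda$ and to $-\lambda/\sigma$ otherwise. It has mean zero and variance one. Let $N'$ be the largest even integer not exceeding $N-N^{3/4}$. Draw independent labels $\zeta_1,\dots,\zeta_{N'}\sim\nu$. Take $Z_l$ to be the next unused $X$ if $\zeta_l>0$, and the next unused $Y$ otherwise.

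Split $\{1,\dots,N'\}$ into $K=\lceil2/\varepsilon\rceil$ folds of nearly equal size. For each fold, run the learner on the $Z_l$ outside it, *without their labels*. For $l$ in that fold set

$$G_{il}=[\hat g_i(Z_l)]_{N^{1/8}},\qquad 1\le i\le p.$$

A large shift could disturb the learner, so we add $p$ marginal statistics by setting

$$G_{p+i,2j-1}=-G_{p+i,2j}=\operatorname{sign}(Z_{2j-1,i}-Z_{2j,i}).$$

The test statistic is

$$M_{\hat g}=\max_{1\le i\le2p}\frac{(\sum_l\zeta_lG_{il})^2}{\sum_lG_{il}^2+\sqrt N}. \tag{3}$$

Let $q_\alpha$ be its $1-\alpha$ quantile when $G$ is held fixed and the labels are redrawn from $\nu^{\otimes N'}$. Define $\Phi_\alpha(\hat g)=1\{M_{\hat g}>q_\alpha\}$. If any step runs out of observations, the test accepts.

## 3 Theoretical Analysis

Limits are taken as $N\to\infty$. We use the following conditions, with a fixed constant $C_0$.

**(C1)** The density $f$ is positive and twice continuously differentiable, and $\mathsf E(\partial_v\log f)^4+\mathsf E(\partial_v^2\log f)^2\le C_0$ for every unit vector $v$.

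**(C2)** Every coordinate of $U$ has variance at most $C_0$.

**(C3)** $n_1\asymp n_2$, $p\to\infty$ and $\log p=o(N^{1/4})$.

**(C4)** $k=o(\min\{\sqrt p,\sqrt N/\log p\})$.

For Gaussian noise, (C1) amounts to a bound on $\lambda_{\max}(\Omega)$. It also holds with $C_0=7$ whenever $U=W+\xi$, where $W$ is arbitrary and $\xi$ is an independent standard normal vector. Indeed, in that case

$$\partial_v\log f=-\mathsf E(v'\xi\mid U),\qquad \partial_v^2\log f=\operatorname{Var}(v'\xi\mid U)-1. \tag{4}$$

Under (C1) and (C2), $1/C_0\le I_i\le\sqrt{C_0}$. The growth rate in (C3) is the one used by Cai, Liu and Xia (2014) for sub-Gaussian data.

A *benchmark* is a vector $J=(J_1,\dots,J_p)\in[C_1^{-1},C_1]^p$, where $C_1$ is any fixed constant. It may depend on $f$. Let $(i_1,\dots,i_k)$ be a uniformly random tuple of distinct indices. Let $\mathcal S$ be the set of vectors $\delta$ supported in $\{i_1,\dots,i_k\}$ that satisfy

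$$n\delta_{i_1}^2J_{i_1}\ge2\log p. \tag{5}$$

The other $k-1$ entries are unrestricted. Define the risks of a test $\Phi$ and a learner $\hat g$ by

$$\mathcal R_f(\Phi,k,J)=\mathsf E_{f,0}\Phi+\mathsf E\sup_{\delta\in\mathcal S}\mathsf E_{f,\delta}(1-\Phi),$$

$$\mathcal L_f(\hat g,J)=\frac1p\sum_{i=1}^p\mathsf P_f\{V_i(\hat g_i)<J_i\}.$$

The testing risk is nondecreasing in $k$ and $J$. A test is *consistent at $J$* over a class $\mathcal F=\mathcal F_N$ if $\sup_{f\in\mathcal F}\mathcal R_f(\Phi,k,J)\to0$.

### 3.1 Equivalence of Testing and Score Estimation

**Theorem 1.** *Let $\hat g$ and $K$ be as in Section 2.2.*

*(i) If the two samples come from the same distribution, whatever it is, then $\Phi_\alpha(\hat g)$ rejects with probability at most $\alpha$.*

*(ii) Suppose (C1)–(C4) hold and $\log(1/\alpha)=o(\log p)$. Then, uniformly in $f$, $J$ and $\hat g$,*

$$\mathcal R_f\big(\Phi_\alpha(\hat g),k,(1-\varepsilon)J\big)\le\alpha+K\,\mathcal L_f(\hat g,J)+o(1).$$

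The next theorem is the main result. It assumes nothing about the form of the test.

**Theorem 2.** *Suppose (C3) holds and fix $\varepsilon\in(0,1)$. For every test $\Phi$ there is a learner $\hat g$ using $\lfloor(1+\varepsilon)N\rfloor$ observations such that*

$$\mathcal L_f\big(\hat g,(1-\varepsilon)J\big)\le\mathcal R_f(\Phi,1,J)+o(1)$$

*simultaneously for all $f$ satisfying (C1) and all benchmarks $J$. The remainder is uniform in $\Phi$, $f$ and $J$.*

In particular, if the minimax learning risk tends to one, then so does the minimax sum of the two testing errors.

### 3.2 Completeness and Optimality

Conditions (C1)–(C4) are assumed throughout this subsection. *Enlarged samples* have sizes $\lceil(1+\varepsilon)n_1\rceil$ and $\lceil(1+\varepsilon)n_2\rceil$. The alternatives (5) keep the original value of $n$.

**Corollary 1 (Complete class).** *For every test $\Phi$ and $\varepsilon\in(0,1)$ there is a learner $\hat g$ with the following property. On enlarged samples, and for all $f$ and $J$, a test of the form $\Phi_\alpha(\hat g)$ with $\log(1/\alpha)=o(\log p)$ has risk against (5) at most*

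$$\alpha+\lceil8/\varepsilon\rceil\,\mathcal R_f(\Phi,1,J)+o(1).$$

Thus one distribution-free maximum-type test is consistent wherever $\Phi$ is.

For a sequence of classes $\mathcal F$, define the *learnable information* $J^*(x)$ as the supremum of the constants $J>0$ for which some learner using $\lfloor xN\rfloor$ observations has $\sup_{f\in\mathcal F}\mathcal L_f(\hat g,J)\to0$. This function is nondecreasing, so it has at most countably many discontinuities.

**Corollary 2 (Exact minimax constant).** *Suppose $J^*$ is positive and continuous at $1$. Consistent testing over $\mathcal F$ against $|\delta_{i_1}|\ge\sqrt{2\beta\log p/n}$ is possible if $\beta>1/J^*(1)$ and impossible if $0<\beta<1/J^*(1)$.*

**Corollary 3 (Oracle power).** *The following statements are equivalent.*

*(a) For every $\varepsilon>0$, some test on enlarged samples is consistent over $\mathcal F$ at the benchmark $I=(I_1,\dots,I_p)$.*

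*(b) For every $\varepsilon>0$, some learner using $\lfloor(1+\varepsilon)N\rfloor$ observations satisfies*

$$\sup_{f\in\mathcal F}\ \frac1p\sum_{i=1}^p\mathsf E_f\|\hat g_i-\psi_i\|^2\to0.$$

No rate of convergence is needed in (b). Since $V_i\le I_i$, Theorem 2 also shows that even a test that knows $f$ has risk $1-o(1)$ at the benchmark $(1+\varepsilon)I$.

## 4 Applications to Non-Gaussian Distributions

### 4.1 Nonparametric Markov Random Fields

For $s\le p$, let $\mathcal M(s)$ consist of the densities satisfying (C1) and (C2) for which each $\psi_i$ depends on at most $s$ coordinates, counting the $i$th. These are Markov random fields of degree less than $s$, with unknown graph and unknown potentials. The Gaussian members have $s$-sparse precision matrices.

**Theorem 3.** *Suppose (C3) holds and $C_0\ge7$.*

*(i) Let $s=o(\log N)$, and assume either (C4) or $ks=o(p)$. For every $\varepsilon\in(0,1)$, some test with the level guarantee of Theorem 1(i) is consistent over $\mathcal M(s)$ at $(1-\varepsilon)I$.*

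*(ii) Let $s\ge c\log N$ for a constant $c>0$. There is $\varepsilon>0$, depending only on $c$, such that every test satisfies*

$$\sup_{f\in\mathcal M(s)}\mathcal R_f\big(\Phi,1,(1-\varepsilon)I\big)\ge1/4-o(1).$$

Below logarithmic degree, the constant $\omega_{ii}$ can therefore be replaced by $I_i$ with no parametric assumption.

### 4.2 Populations with Many Latent Groups

Fix $\tau>0$. Let $\mathcal K(D,\tau)$ consist of the equal-weight mixtures of $D$ normal distributions with identity covariance and centers $\mu_1,\dots,\mu_D$. With $\bar\mu$ denoting the average center, we require for all $i$ and all $c\ne c'$ that

$$\frac1D\sum_c(\mu_{ci}-\bar\mu_i)^2\le\tau,\qquad \frac1D\sum_c(\mu_{ci}-\bar\mu_i)^4\le4\tau^2,\qquad|\mu_c-\mu_{c'}|^2\ge\tau p.$$

**Theorem 4.** *Suppose (C3) and (C4) hold, $p/\log N\to\infty$ and $N/D\to\varrho\in(0,\infty)$. Put*

$$J_\varrho=\mathsf E\,\frac{1+\Pi\tau}{1+(\Pi+1)\tau},\qquad\Pi\sim\mathrm{Poisson}(\varrho).$$

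*Over $\mathcal K(D,\tau)$, the minimax testing risk at a constant benchmark $J$ tends to $0$ if $J<J_\varrho$ and to $1$ if $J>J_\varrho$.*

The constant lies strictly between the marginal value $1/(1+\tau)$ and the value $1$ available when the centers are known.

## 5 Discussions

We measure separation by the largest coordinate, as in the optimality theory of Cai, Liu and Xia (2014). When polynomially many coordinates all carry equally large signals, weaker signals become detectable (Ingster, 1997; Donoho and Jin, 2004). That phase diagram is not determined here for general classes.

Condition (C4) is used only for the upper bound. Its second part keeps the pooled sample close in total variation to a pure noise sample, so that an arbitrary learner can be applied. Theorem 3(i) shows that particular learners do not need it. Random signal locations and a common noise density are assumed throughout.

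The results concern statistical possibility and are asymptotic. The learners constructed for Theorems 2 and 3 are not claimed to be computationally efficient, and no numerical study is reported.

## 6 Proof of Main Results

Below, $c$ and $C$ are positive constants that do not depend on $N$, $f$, $i$, the test or the learner. Let $\Lambda$ be a constant bounding the labels in absolute value. For $|a|\le1/(2\Lambda)$, let $\nu_a$ have density $1+a\zeta$ with respect to $\nu$. It has mean $a$. Its density is at least $1/2$, so its variance is at least $1/2$.

Put $u=\sqrt f$ and $\psi=(\psi_1,\dots,\psi_p)'$. For unit vectors $v$, Condition (C1) gives

$$\|v'\psi\|+\|\partial_vu\|_2+\|\partial_v^2u\|_2+\|\partial_vf\|_1+\|\partial_v^2f\|_1\le C. \tag{6}$$

We have $|x-[x]_R|\le x^2/R$ and $([g]_R-x)^2\le(g-x)^2+(x-[x]_R)^2$. Hence

$$\|\psi_i-[\psi_i]_R\|\le C/R,\qquad V_i([g]_R)\ge V_i(g)-C/R^2. \tag{7}$$

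### 6.1 Technical Lemmas

The first lemma replaces shifted observations by unshifted observations with slightly biased labels.

**Lemma 1.** *Assume (C1).*

*(i) Let $|v|=1$, $t>0$, $0\le\theta,\theta'\le t$ and $\chi=[v'\psi]_{1/(2\Lambda t)}$. Consider two laws for $N'$ independent triples $(Z_l,\zeta_l,\zeta_l')$. Under $P$, the variables $U_l\sim f$ and $\zeta_l,\zeta_l'\sim\nu$ are independent, and $Z_l=U_l+(\theta\zeta_l+\theta'\zeta_l')v$. Under $Q$, $Z_l\sim f$, and given $Z_l$ the labels are independent with laws $\nu_{\theta\chi(Z_l)}$ and $\nu_{\theta'\chi(Z_l)}$. Then*

$$\mathrm{TV}(P,Q)\le C\sqrt{N'}\,t^2.$$

*(ii) For fixed $R$, $\mathsf E\big|[\psi_i(U+xe_i)]_R-[\psi_i(U)]_R\big|\to0$ as $x\to0$, uniformly in $f$ and $i$.*

*Proof.* (i) Put $x=\theta\zeta+\theta'\zeta'$. With respect to Lebesgue measure times $\nu^{\otimes2}$, the square roots of the densities of one triple are

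$$u(z-xv)\quad\text{and}\quad u(z)\{(1+\theta\zeta\chi(z))(1+\theta'\zeta'\chi(z))\}^{1/2}.$$

By Taylor's formula and (6), the first is within $Ct^2$ of $u(1+xv'\psi/2)$ in $L^2$. The second differs from $u(1+x\chi/2)$ by at most $Ct^2u\chi^2$. Also $|v'\psi-\chi|\le2\Lambda t(v'\psi)^2$. By (C1), the squared Hellinger distance is at most $Ct^4$. Its subadditivity over products proves (i).

(ii) Write

$$\psi_i(z+xe_i)=-2\,\frac{\partial_iu(z+xe_i)/u(z)}{u(z+xe_i)/u(z)}.$$

By (6), the numerator and denominator are within $C|x|$ of $\partial_iu/u$ and $1$, respectively, in $L^2(f)$. This gives uniform convergence in probability, and clipping gives convergence in mean. □

**Lemma 2.** *Let $0<\eta<1/4$ and $\gamma=1-2\eta$. There are $a_0,b_0>0$, depending only on $\eta$ and $\Lambda$, with the following property. If $|a|\le a_0$ and $1+b\zeta>0$ on the support of $\nu$, then with $\tilde b=\gamma b\,1\{|b|\le b_0\}$,*

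$$\mathsf E_{\nu_a}(1+b\zeta)^\eta\le\exp\Big\{\frac{\eta}{2\gamma}(2a\tilde b-\tilde b^2)\Big\}.$$

*Proof.* The function $r(y)=y-\{(1+y)^\eta-1\}/\eta$ is convex and nonnegative, and $r(y)\sim(1-\eta)y^2/2$ at zero. The expectation equals $1+\eta ab-\eta\,\mathsf E_{\nu_a}r(b\zeta)$.

For small $a_0,b_0$ and $|b|\le b_0$, we have $\mathsf E_{\nu_a}r(b\zeta)\ge\gamma b^2/2$. This proves the claim in that range. For $|b|>b_0$, convexity gives $\mathsf E_{\nu_a}r(b\zeta)\ge\gamma b_0|b|/2$. This is at least $|ab|$ if $a_0\le\gamma b_0/2$, and then the expectation is at most one. □

The third lemma turns predictions at the sample points into a function that predicts at new points.

**Lemma 3.** *Let $N'/(m+1)$ be bounded away from $0$ and $1$. Suppose a randomized rule maps $(U_1,\dots,U_{N'})$ to a flag $S\in\{0,1\}$ and a vector $G\in[-R,R]^{N'}$. From this rule and a sample $\mathcal D$ of size $m$, one can construct $H\in[0,1]$ and $\hat g:\mathbb R^p\to[-R,R]$ with the following properties. For every $f$, $\mathsf EH=\mathsf ES$. For every $y:\mathbb R^p\to[-R,R]$ and every bounded constant $\Delta$,*

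$$\mathsf E\big[H(\|\hat g-y\|^2-\Delta)_+\big]\le C_R(\kappa^{1/2}+m^{-1/4}),$$

*where*

$$\kappa=\mathsf E\Big[S\Big(\frac1{N'}\sum_l\{G_l-y(U_l)\}^2-\Delta\Big)_+\Big].$$

*Proof.* Let $\mathcal D=(U_1,\dots,U_m)$ and $\mathcal D^+=(U_1,\dots,U_{m+1})$. We first show that a U-statistic $T$ with bounded kernel and order $j\le N'$ satisfies

$$\mathsf E\{T(\mathcal D^+)-T(\mathcal D)\}^2\le C/m. \tag{8}$$

Fix $\mathcal D^+$. Let $B$ be a uniformly random $j$-subset of its indices, let $F$ be the kernel evaluated on $B$, and put $q=j/(m+1)$. Deleting $U_l$ changes $T(\mathcal D^+)$ by $-\operatorname{Cov}(F,1\{l\in B\})/(1-q)$. The covariance matrix of these indicators has norm $q(1-q)(m+1)/m\le1$. The squared covariances therefore sum to at most $\operatorname{Var}F$. Exchangeability gives (8).

Let $H=H(\mathcal D)$ be the probability that $S=1$ when the rule is run on a random ordered $N'$-tuple of distinct points of $\mathcal D$. Then $\mathsf EH=\mathsf ES$.

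For $x\in\mathbb R^p$, run the rule instead on a random ordered $(N'-1)$-tuple from $\mathcal D$, with $x$ inserted at a uniformly random position $j$. Let $\mathsf E^*$ average over these choices and the randomization of the rule. Set

$$h(\mathcal D,x)=\mathsf E^*S,\qquad\hat g(x)=\frac{\mathsf E^*[SG_j]}{h(\mathcal D,x)},\qquad r(\mathcal D,x)=\mathsf E^*\big[S\{(G_j-y(x))^2-\Delta\}\big],$$

with $0/0=0$. Jensen's inequality gives $r\ge h\{(\hat g-y)^2-\Delta\}$. With $\bar r(\mathcal D)=\int r(\mathcal D,x)f(x)\,dx$, it follows that

$$H(\|\hat g-y\|^2-\Delta)\le\bar r(\mathcal D)+C_R\int|h(\mathcal D,x)-H|\,f(x)\,dx. \tag{9}$$

For $q=N'/(m+1)$ we have $H(\mathcal D^+)=q\,h(\mathcal D,U_{m+1})+(1-q)H(\mathcal D)$. By (8), the integral in (9) has expectation $O(m^{-1/2})$.

The quantity $\bar r$ is a U-statistic of order $N'-1$ with bounded kernel. Using (8) again,

$$\mathsf E\,\bar r(\mathcal D)_+^2=\mathsf E[\bar r(\mathcal D)_+\,r(\mathcal D,U_{m+1})]=\mathsf E[\bar r(\mathcal D^+)_+\,r(\mathcal D,U_{m+1})]+O(m^{-1/2}).$$

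Since $\bar r(\mathcal D^+)$ is symmetric, we may replace $r(\mathcal D,U_{m+1})$ by $(m+1)^{-1}\sum_lr(\mathcal D^+\setminus U_l,U_l)$. This average is the mean of $S\{N'^{-1}\sum_l(G_l-y(U_l))^2-\Delta\}$ over random $N'$-tuples from $\mathcal D^+$. Hence $\mathsf E\bar r_+^2\le C_R(\kappa+m^{-1/2})$, and (9) completes the proof. □

### 6.2 Proof of Theorem 1

We may suppose that both samples are unlimited. This changes the test only on an event of probability $o(1)$, on which the actual test accepts.

Under the null hypothesis the labels are then independent of $G$, which proves (i).

For (ii), we have $Z_l=U_l+\zeta_lh$ with $h=\sigma\delta$. Given $G$, with redrawn labels, Bernstein's inequality bounds the probability that one ratio in (3) exceeds $x^2$ by

$$2\exp\Big\{-\frac{x^2}{2(1+\Lambda N^{-1/8}x/3)}\Big\}.$$

By (C3) and a union bound, $q_\alpha\le(2+o(1))L$ uniformly in $G$. Let $A$ be a large constant. There are two cases.

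*Case 1: $|h_i|\ge A\sqrt{L/N}$ for some $i$.* Let $W,W'$ be independent copies of the $i$th noise coordinate. By (C2), an interval of bounded length has probability at least $1/2$. For $x\le1$, cover it by $C/x$ disjoint intervals of length $x$. The Cauchy–Schwarz inequality gives $\mathsf P(|W-W'|<x)\ge cx$.

The sum $\sum_l\zeta_lG_{p+i,l}$ consists of $N'/2$ independent bounded terms, each with mean $2\sigma\operatorname{sign}(\delta_i)\mathsf P(|W-W'|<|\delta_i|)$. Thus $M_{\hat g}\ge cA^2L$ with probability tending to one. Choose $A$ so that $cA^2>3$.

*Case 2: $\max_j|h_j|<A\sqrt{L/N}$.* By (C4), $\sqrt N|h|^2\to0$. Apply Lemma 1(i) with $v=h/|h|$, $t=\theta=|h|$ and $\theta'=0$. We may then work under $Q$, where $Z$ is a sample from $f$ independent of $(i_1,\dots,i_k)$.

Put $i=i_1$. Outside an event of probability at most $K\mathcal L_f(\hat g,J)$, all $K$ learned functions have $V_i\ge J_i$. We work off that event. By (7), each clipped function $g$ satisfies $V_i(g)\ge J_i-o(1)$, and hence $\|g\|\le C$.

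By (6) and duality, $\sum_j\langle g,\psi_j\rangle^2\le C$. Given $i$, the function $g$ is independent of $i_2,\dots,i_k$. Therefore

$$\sum_{j=2}^k|\langle g,\psi_{i_j}\rangle|=O_{\mathsf P}(k/\sqrt p)=o_{\mathsf P}(1).$$

Consider one fold, and condition on the indices, the other folds and the learner's randomization. The terms $\zeta_lg(Z_l)$ in this fold are independent and have bounded variance. Since $|h_i|\asymp\sqrt{L/N}$, their mean is

$$\langle g,h'\psi\rangle+O(|h|^2)=h_i\{\langle g,\psi_i\rangle+o_{\mathsf P}(1)\}.$$

The terms $g(Z_l)^2$ have variance $O(N^{1/4})$. Applying Chebyshev's inequality in each fold gives

$$\sum_l\zeta_lG_{il}=Nh_i\{x+o_{\mathsf P}(1)\},\qquad\sum_lG_{il}^2+\sqrt N=N\{y+o_{\mathsf P}(1)\}.$$

Here $x$ and $y$ are the averages of $\langle g,\psi_i\rangle$ and $\|g\|^2$ over the folds, so $2x-y\ge J_i-o(1)$. Using $a^2/b\ge2a-b$ for $b>0$,

$$M_{\hat g}\ge n\delta_i^2\{J_i-o_{\mathsf P}(1)\}\ge\Big\{\frac2{1-\varepsilon}-o_{\mathsf P}(1)\Big\}L.$$

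This exceeds $q_\alpha$ except on an event of probability $o(1)$. □

### 6.3 Proof of Theorem 2

The learner plants a shift in its own sample and examines how the test responds. Steps 1 and 2 turn the global test into an event, specific to the planted coordinate, whose probability under random labels is about $1/p$. Step 3 extracts predictions of the score from that event. Step 4 extends them to new points.

Fix $0<\eta<1/4$ and put $\gamma=1-2\eta$. In Steps 1–3, constants may depend on $\eta$. In this proof $N'=\lceil N+N^{3/4}\rceil$. Let $\mathcal J$ be the finite set of numbers $C_1^{-1}(1+\eta)^j\le C_1$, $j\ge0$. For $J_0\in\mathcal J$ set

$$\theta^2=\frac{2L}{NJ_0},\qquad t^2=LN^{-3/4}.$$

By (C3),

$$\sqrt N\,t^2\to0,\qquad t^2/\theta^2\asymp N^{1/4}\gg L. \tag{10}$$

For each $i$ and $J_0$, draw independent labels $\zeta_l,\zeta_l'\sim\nu$ and form

$$Z_l=U_l+(\theta\zeta_l+t\zeta_l')e_i,\qquad l\le N'.$$

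The test sees $\zeta$ but not $\zeta'$. Let $\varphi(Z,\zeta)\in[0,1]$ be the rejection probability of $\Phi$ on the first $n_1$ points with $\zeta_l>0$ and the first $n_2$ points with $\zeta_l<0$. Set $\varphi=0$ if there are too few such points.

Put $\chi_i=[\psi_i]_{1/(2\Lambda t)}$ and $a_l=a_l^{(i)}=\theta\chi_i(Z_l)$. Then $\max_l|a_l|\le\theta/(2\Lambda t)\to0$. By Lemma 1(i) and (10), the simulated data are within $o(1)$ in total variation of a law $Q$. Under $Q$, $Z\sim f^{\otimes N'}$, and given $Z$ all labels are independent with $\zeta_l\sim\nu_{a_l}$ and $\zeta_l'\sim\nu_{t\chi_i(Z_l)}$.

Let $\varphi_0(Z)=\int\varphi(Z,\cdot)\,d\nu^{\otimes N'}$. A second use of Lemma 1(i), with $\theta'=0$, gives

$$\mathsf E_Q(\varphi-\varphi_0)=\pi(i,J_0)+o(1),\qquad\pi(i,J_0):=\mathsf E_{f,\theta e_i/\sigma}\Phi-\mathsf E_{f,0}\Phi. \tag{11}$$

**Step 1: the increments of the test correlate with the score.** Fix $Z$. Let $\varphi_j$ be the conditional expectation of $\varphi$ given $\zeta_1,\dots,\zeta_j$ under $\nu^{\otimes N'}$. Since a label takes two values,

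$$\varphi_j=\varphi_{j-1}+d_j\zeta_j,$$

where $d_j$ depends only on $Z,\zeta_1,\dots,\zeta_{j-1}$. Also $d_j^2\le1$, since it is a conditional variance of $\varphi_j\in[0,1]$. With $\Gamma=1+8/\eta$, define a seminorm on $\mathbb R^{N'}$ by

$$|x|_{Z,\zeta}=\max\Big\{\Big|\sum_{l\le j}x_ld_l\Big|:\ 0\le j\le N',\ \sum_{l\le j}d_l^2\le\Gamma\Big\}.$$

We claim that

$$Q(|a|_{Z,\zeta}>\eta)\ge\pi(i,J_0)-2\eta-o(1). \tag{12}$$

Let $T$ be the largest $j\le N'$ such that $|\sum_{l\le j'}a_ld_l|\le\eta$ for all $j'\le j$. Given $Z$, this is a stopping time, because the $d_l$ are predictable. The stopped $Q$-martingale

$$\sum_{l\le T}d_l(\zeta_l-a_l)=\varphi_T-\varphi_0-\sum_{l\le T}a_ld_l$$

has mean zero and absolute value at most $2$. Its first and second moments give

$$\mathsf E_Q(\varphi-\varphi_0)\le\eta+Q(T<N'),\qquad\mathsf E_Q\sum_{l\le T}d_l^2\le8.$$

If $T<N'$ and $\sum_{l\le T}d_l^2\le8/\eta$, then $j=T+1$ shows that $|a|_{Z,\zeta}>\eta$. Markov's inequality and (11) prove (12).

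**Step 2: an observable event that is rare under random labels.** The vector $a$ depends on $f$. Its observable substitute is $\hat a_l=(\theta/t)\zeta_l'$, whose conditional mean is $a_l$. For every fixed $(Z,\zeta)$, Hoeffding's maximal inequality and (10) give

$$Q\big(|\hat a-a|_{Z,\zeta}>\eta/4\ \big|\ Z,\zeta\big)\le2\exp(-ct^2/\theta^2)\le1/p \tag{13}$$

for large $N$. Define

$$\mathcal A=\mathcal A(Z,\zeta')=\{\zeta:|\hat a|_{Z,\zeta}>\eta/2\},\qquad w=\nu^{\otimes N'}(\mathcal A).$$

By (12) and (13), $Q(\zeta\in\mathcal A)\ge\pi(i,J_0)-2\eta-o(1)$. We now show that, for each $J_0$,

$$\frac1p\sum_{i=1}^p\mathsf E_Qw\le\frac{CL^2}p, \tag{14}$$

where both $Q$ and $w$ depend on $i$.

The products $\chi_i\chi_j$ have bounded variance and are bounded by $C/t^2$. By (C1), their means differ from $\langle\psi_i,\psi_j\rangle$ by $O(t^2)$. Bernstein's inequality yields an event $\mathcal E$, depending only on $Z$ and of probability at least $1-1/p$, on which

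$$\max_{i,j}\Big|\frac1{N'}\sum_l\chi_i(Z_l)\chi_j(Z_l)-\langle\psi_i,\psi_j\rangle\Big|\le C\Big(\sqrt{\frac LN}+\frac L{Nt^2}+t^2\Big)\le CN^{-1/4}. \tag{15}$$

Fix $Z\in\mathcal E$ and a vector $y$ with $|y|^2\le\Gamma$. Let $B=\{i:|y'a^{(i)}|>\eta/8\}$. For suitable signs $s_i$, (6) and (15) give

$$(\eta|B|/8)^2\le\Gamma\Big|\sum_{i\in B}s_ia^{(i)}\Big|^2\le CL\big(|B|+N^{-1/4}|B|^2\big).$$

Since $LN^{-1/4}\to0$, we obtain $|B|\le CL$.

Now fix $\zeta$ as well. The vectors $y^{(j)}=(d_1,\dots,d_j,0,\dots,0)$ satisfy

$$|y^{(j)}-y^{(j')}|^2=\big||y^{(j)}|^2-|y^{(j')}|^2\big|.$$

Among those with squared norm at most $\Gamma$, we can therefore choose $O(L)$ that form a net of mesh $c/\sqrt L$, for any fixed $c>0$. Also $|a^{(i)}|\le C\sqrt L$ by (15). For small $c$, the inequality $|a^{(i)}|_{Z,\zeta}>\eta/4$ forces $|y'a^{(i)}|>\eta/8$ for some $y$ in the net. It can thus hold for at most $CL^2$ indices $i$.

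Integrate this count over $(Z,\zeta)\sim f^{\otimes N'}\times\nu^{\otimes N'}$, a law that does not depend on $i$. Together with (13), this proves (14).

Define the flag $S=1\{\zeta\in\mathcal A,\ w\le p^{\eta-1}\}$. Given a benchmark $J$, let $J_i^-$ be the largest point of $\mathcal J$ not exceeding $J_i$. For $J_0=J_i^-$, the shift $\theta e_i/\sigma$ satisfies (5). Apply Markov's inequality to (14) and sum over the finite grid. This gives

$$\frac1p\sum_{i=1}^p\mathsf E\,S_{i,J_i^-}\ge1-\mathcal R_f(\Phi,1,J)-2\eta-o(1), \tag{16}$$

under $Q$ and hence also for the simulated data.

**Step 3: predictions at the sample points.** Given $(Z,\zeta')$, put

$$W_j=\frac1p+\nu^{\otimes N'}(\mathcal A\mid\zeta_1,\dots,\zeta_j).$$

Then $W_j=W_{j-1}(1+b_j\zeta_j)$ with predictable $b_j$. On $\{S=1\}$,

$$\prod_j(1+b_j\zeta_j)=\frac{W_{N'}}{W_0}\ge\frac{p^{1-\eta}}2.$$

Define $\tilde b_j$ as in Lemma 2. That lemma shows that

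$$\prod_j(1+b_j\zeta_j)^\eta\exp\Big\{-\frac\eta{2\gamma}(2a_j\tilde b_j-\tilde b_j^2)\Big\}$$

has $Q$-expectation at most one. It is at most $p^{\eta^2}$ outside an event of probability at most $p^{-\eta^2}$. Off that event, $S=1$ implies

$$\sum_j(2a_j\tilde b_j-\tilde b_j^2)\ge2\gamma(\gamma L-\log2).$$

Divide by $N'\theta^2=(2+o(1))L/J_0$ and use (15). Outside an event of probability $o(1)$, $S=1$ implies

$$\frac1{N'}\sum_j\{\tilde b_j/\theta-\chi_i(Z_j)\}^2\le\Delta+o(1),\qquad\Delta:=I_i-\gamma^2J_0.$$

Put $R=1/\eta$, $G_j=[\tilde b_j/\theta]_R$ and $y=[\psi_i]_R$. For large $N$ we have $y=[\chi_i]_R$. Clipping is a contraction, so the same bound holds for $N'^{-1}\sum_j\{G_j-y(Z_j)\}^2$.

This statement transfers from $Q$ to the simulated data. There, Lemma 1(ii) allows us to replace $y(Z_j)$ by $y(U_j)$. All terms are bounded, so uniformly in $f$ and $i$,

$$\mathsf E\Big[S\Big(\frac1{N'}\sum_j\{G_j-y(U_j)\}^2-\Delta\Big)_+\Big]=o(1). \tag{17}$$

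**Step 4: the learner.** The rule producing $(S,G)$ uses the test, the observations and simulated labels. It uses neither $f$ nor $J$. Apply Lemma 3 to it with $m=\lfloor(1+\varepsilon)N\rfloor$, obtaining $H_{i,J_0}$ and $\hat g_{i,J_0}$. Let $\hat g_i$ be the function belonging to the largest $J_0\in\mathcal J$ with $H_{i,J_0}\ge\eta$. Put $\hat g_i=0$ if there is none.

By (17) and Lemma 3, with probability $1-o(1)$ every $J_0$ with $H_{i,J_0}\ge\eta$ satisfies $\|\hat g_{i,J_0}-y\|^2\le\Delta+\eta$. By (7), it then satisfies

$$V_i(\hat g_{i,J_0})\ge J_0-C'\eta,$$

where $C'$ depends only on $C_0$ and $C_1$. Moreover, $\mathsf P(H\ge\eta)\ge\mathsf EH-\eta=\mathsf ES-\eta$.

For small $\eta$ we have $J_i^--C'\eta\ge(1-\varepsilon)J_i$. Hence (16) gives

$$\mathcal L_f\big(\hat g,(1-\varepsilon)J\big)\le\mathcal R_f(\Phi,1,J)+3\eta+o(1).$$

For each fixed $\eta$ the remainder is uniform. Letting $\eta$ tend to zero sufficiently slowly proves the theorem. □

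### 6.4 Proof of the Corollaries

For Corollary 1, apply Theorem 2 and then Theorem 1 on the enlarged samples, both with $\varepsilon/4$. There are enough training observations because $1+\varepsilon/4\le(1-\varepsilon/4)(1+\varepsilon)$. The original alternatives are covered because $(1+\varepsilon)(1-\varepsilon/4)^2\ge1$.

For Corollary 2, put $J=1/\beta$. If $J<J^*(1)$, then $J/(1-\varepsilon)<J^*(1-\varepsilon)$ for small $\varepsilon$. Theorem 1 with $\alpha=1/\log p$ gives a consistent test. Conversely, a consistent test gives $J^*(1+\varepsilon)\ge(1-\varepsilon)J$ for every $\varepsilon$, by Theorem 2. Hence $J\le J^*(1)$.

In Corollary 3, (b) and Markov's inequality give $\sup_f\mathcal L_f(\hat g,(1-\varepsilon/4)I)\to0$ for a learner using $\lfloor(1+\varepsilon/4)N\rfloor$ observations. Statement (a) follows as in Corollary 1.

Conversely, assume (a) and fix a small $\varepsilon'$. Theorem 2 gives a learner using at most $(1+3\varepsilon')N$ observations for which $\|\hat g_i-\psi_i\|^2\le C\varepsilon'$ at a random $i$, with probability tending to one. After clipping at a fixed $R$, its average mean squared error is at most $C\varepsilon'+C/R^2+o(1)$. Let $\varepsilon'\to0$ and $R\to\infty$ sufficiently slowly. □

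### 6.5 Proof of Theorem 3

**(i)** We construct a learner that uses $m=\lceil N^{2/3}\rceil$ observations and one further observation $U_0$.

*A finite dictionary.* Let $A\to\infty$ through the integers. The Hermite functions on $\mathbb R^s$ of total degree at most $As$ span a space of dimension $\binom{As+s}{s}\le\{e(A+1)\}^s$. Its unit ball has a $1/A$-net $\mathcal N$ with

$$\log|\mathcal N|\le\{e(A+1)\}^s\log(3A).$$

Since $s=o(\log N)$, this is at most $N^{1/4}$ if $A$ grows slowly enough.

Put $\beta=A^{-1/4}$. Let $\mathcal G_i$ consist of the functions

$$g(x)=\Big[\frac2\beta\Big\{\frac{w((x-U_0-\beta e_i)_B)}{w((x-U_0)_B)}-1\Big\}\Big]_R,$$

taken as zero where the denominator vanishes. Here $w\in\mathcal N$, the set $B\ni i$ has $s$ elements, and $R\in\{1,\dots,\lceil\log N\rceil\}$. By (C3), $\log|\mathcal G_i|\le N^{1/3}$ for large $N$.

*The dictionary contains a good function.* Choose $B$ to contain the coordinates on which $\psi_i$ depends, and let $u_B$ be the square root of the marginal density on $B$. The ratio $f(x-\beta e_i)/f(x)$ depends only on $x_B$, so it equals the corresponding ratio of marginal densities. By (6),

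$$\frac{u_B((x-\beta e_i)_B)}{u_B(x_B)}=\frac{u(x-\beta e_i)}{u(x)}=1+\frac\beta2\psi_i(x)+O_{L^2(f)}(\beta^2). \tag{18}$$

Marginalization does not increase Fisher information. Thus, by (6) and (C2), the function $v(z)=u_B(z+U_{0,B})$ satisfies

$$\int(|\nabla v|^2+|z|^2v^2)\,dz=O_{\mathsf P}(s).$$

This quadratic form is diagonal in the Hermite basis, with eigenvalue $2j+s$ at total degree $j$. Hence some $w\in\mathcal N$ has $\|w-v\|_2=O_{\mathsf P}(A^{-1/2})=O_{\mathsf P}(\beta^2)$.

For this $w$, divide the numerator and denominator in $g$ by $u_B(x_B)$. In $L^2(f)$ they are within $O_{\mathsf P}(\beta^2)$ of (18) and of $1$, respectively. The unclipped function therefore approaches $\psi_i$ in probability. Take a fixed large $R$, use bounded convergence and (7), and then let $R$ grow. This gives $\min_{g\in\mathcal G_i}\|g-\psi_i\|=o_{\mathsf P}(1)$, uniformly in $f$ and $i$.

*Selection.* With $\kappa=N^{-1/12}$, let $\hat g_i$ maximize over $\mathcal G_i$ the criterion

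$$\frac1m\sum_{l=1}^m\Big\{\frac{2\{g(U_l+\kappa e_i)-g(U_l)\}}\kappa-g(U_l)^2\Big\}.$$

Given $U_0$, its mean is $V_i(g)+O(\kappa\log N)$, because $\|\partial_i^2f\|_1\le C$. Hoeffding's inequality bounds the largest deviation over $\mathcal G_i$ by $O_{\mathsf P}(\kappa^{-1}N^{-1/6}\log N)=o_{\mathsf P}(1)$. Thus $\|\hat g_i-\psi_i\|=o_{\mathsf P}(1)$ uniformly. Under (C4), Theorem 1 with $\alpha=1/\log p$ completes the proof.

*The range $ks=o(p)$.* Train once on $m+1$ observations removed from the first sample, and use the resulting functions in every fold. The level guarantee is unchanged. Since $m=o(N^{3/4})$, enough observations remain with probability tending to one. Case 1 of Section 6.2 is also unchanged.

The learner is translation equivariant, so $\hat g_i(x)=\tilde g_i(x-(1-\lambda)\delta)$, where $\tilde g_i$ depends only on the noise. With probability $1-O(ks/p)$, the function $\tilde g_{i_1}$ involves none of $i_2,\dots,i_k$. The $i_1$th ratio in (3) is then the same as it would be for the shift $\delta_{i_1}e_{i_1}$ alone.

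In Case 2, the remaining translation changes $V_{i_1}$ by $O(|\delta_{i_1}|\log^2N)=o(1)$, by (6). The argument of Case 2 with $k=1$ now applies.

**(ii)** Choose a constant $A\ge1$ with $(\sqrt{2\pi}/A)^c\le e^{-3}$. Form $\lfloor p/s\rfloor$ independent blocks of $s$ coordinates, and let the remaining coordinates be independent standard normals. The blocks cover at least half of the coordinates.

Independently for each block, draw $N^2$ centers uniformly from $[-A,A]^s$. Given the centers, let the block be $W+\xi$ with $\xi$ standard normal. Here $W=0$ with probability $1-A^{-2}$, and otherwise $W$ is a uniformly chosen center. Every resulting density belongs to $\mathcal M(s)$. By (4), $\psi_i=\mathsf E(\xi_i\mid U)$ and $I_i\le1$.

Fix $i$ in a block, and include the draw of the centers in all probabilities. The nearest-center rule, with zero counted as a center, misidentifies $W$ with probability at most

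$$N^2\sup_z\mathsf E\,e^{-|z-\mu|^2/8}\le N^2(\sqrt{2\pi}/A)^s\le1/N,$$

where $\mu$ is uniform on $[-A,A]^s$. Hence $\mathsf E(\psi_i-\xi_i)^2\le4A^2/N$.

Take any learner using at most $2N$ observations, and a new observation $U$. Let $F$ be the event that, in this block, $U$ uses a nonzero center not used in the training sample. Then $\mathsf P(F)=A^{-2}-o(1)$. Given $F$, the training data and all other coordinates of $U$, the variables $W_i$ and $\xi_i$ remain independent, uniform and standard normal. With $\phi$ denoting the normal density,

$$\mathsf P\big(|\hat g_i(U)-\xi_i|\le1/8\mid F\big)\le\frac1{8A}\int\sup_{|z-x|\le A}\phi(z)\,dx=\frac{2A\phi(0)+1}{8A}\le\frac14.$$

Let $E=\{\|\hat g_i-\psi_i\|^2>A^{-2}/1024\}$. We have $\mathsf P(E\cap F)\le A^{-2}\mathsf P(E)$. Markov's inequality gives

$$\mathsf P\big(E^c,\ |\hat g_i(U)-\psi_i(U)|>1/16\big)\le A^{-2}/4.$$

Combining these bounds yields $3/4\le\mathsf P(E)+1/4+o(1)$.

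Put $\varepsilon=A^{-2}/2048$. On $E$ we have $V_i(\hat g_i)<(1-\varepsilon)^2I_i$. Averaging over $i$ shows that $\sup_f\mathcal L_f(\hat g,(1-\varepsilon)^2I)\ge1/4-o(1)$. Theorem 2 proves (ii). □

### 6.6 Proof of Theorem 4

Conditions (C1) and (C2) hold by (4) and the definition of the class. Consider $m$ training observations with $m/D\to\varrho'\in(0,\infty)$. We show that the minimax learning risk tends to $0$ below $J_{\varrho'}$ and to $1$ above it. Since $J_{\varrho'}$ is continuous in $\varrho'$, Theorems 1 and 2 then give the result.

Let $m_c$ be the number of training observations from component $c$. Put $v_j=1+\tau/(1+j\tau)$, so that $\mathsf E\,v_{m_c}^{-1}\to J_{\varrho'}$. By (4),

$$V_i(g)=\frac1D\sum_{c=1}^D\mathsf E_\xi\big\{2g(\mu_c+\xi)\xi_i-g(\mu_c+\xi)^2\big\}. \tag{19}$$

*Attainability.* Call a training point a neighbor of $x$ if its squared distance from $x$ is at most $(2+\tau/2)p$. Let $\bar U$ be the training mean. If $x$ has $j$ neighbors, set

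$$\hat g_i(x)=\frac1{v_j}\Big\{x_i-\bar U_i-\frac\tau{1+j\tau}\sum_{\text{neighbors }l}(U_{li}-\bar U_i)\Big\}.$$

By chi-squared tail bounds, the neighbors of a new observation are exactly the training points from its own component, except with probability at most $me^{-cp}$.

Compare $\hat g_i$ with the version that uses the true components and $\bar\mu_i$. Both have fourth moment $O(m)$. Off the exceptional event they differ by at most $|\bar U_i-\bar\mu_i|$. Their difference therefore tends to zero in mean square, and (19) becomes

$$V_i(\hat g_i)=\frac1D\sum_c\Big\{\frac2{v_{m_c}}-\frac{1+r_c^2}{v_{m_c}^2}\Big\}+o_{\mathsf P}(1),\qquad r_c=\frac{\mu_{ci}-\bar\mu_i-\tau\sum_{l\in c}\xi_{li}}{1+m_c\tau}.$$

Given the assignments to components, the terms are independent, and the average has variance $O(1/D)$. Moving one observation from $c$ to $c'$ changes its conditional mean by at most

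$$\frac CD\{1+(\mu_{ci}-\bar\mu_i)^2+(\mu_{c'i}-\bar\mu_i)^2\}.$$

By the Efron–Stein inequality and the fourth-moment constraint, the conditional mean also has variance $O(1/D)$.

Finally,

$$\mathsf E(r_c^2\mid m_c)=\frac{(\mu_{ci}-\bar\mu_i)^2+m_c\tau^2}{(1+m_c\tau)^2},$$

and all $m_c$ have the same law. By the second-moment constraint, the average has mean at least $\mathsf E\,v_{m_c}^{-1}$. Thus $V_i(\hat g_i)\ge J_{\varrho'}-o_{\mathsf P}(1)$, uniformly over the class and over $i$.

*Impossibility.* Take $\tau/2<\tau'<\tau$ and draw all $\mu_{ci}$ independently from $N(0,\tau')$. The moment constraints fail for a given $i$ with probability at most $Ce^{-c\sqrt D}$. Separation fails for a given pair with probability at most $e^{-cp}$. Hence the mixture belongs to $\mathcal K(D,\tau)$ with probability tending to one.

Define $v_j'$ with $\tau'$ in place of $\tau$. Take any learner and put $g=[\hat g_i]_R$. Condition on the training data, their components and the learner's randomization. The centers are then independent and normal, and the coordinates of $\mu_c$ are independent with variance $v_{m_c}'-1$.

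The summands of (19) are conditionally independent and bounded by a constant depending on $R$. The $c$th has conditional mean at most

$$\mathsf E\big[\{\mathsf E(\xi_i\mid\mu_c+\xi)\}^2\big]=1/v_{m_c}'.$$

The average $D^{-1}\sum_c1/v'_{m_c}$ converges in probability to $\mathsf E(1/v'_\Pi)$, where $\Pi\sim\mathrm{Poisson}(\varrho')$. Chebyshev's inequality and (7) give

$$V_i(\hat g_i)\le\mathsf E(1/v_\Pi')+C/R^2+o_{\mathsf P}(1),$$

uniformly in $i$ and the learner. For any $J>J_{\varrho'}$, the constant on the right is less than $J$ when $R$ is large and $\tau'$ is close to $\tau$. The minimax learning risk at $J$ therefore tends to one. □
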